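# Convergence and False Convergence for the Memoryless Non-quasi-Newton Method on Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract** The memoryless non-quasi-Newton method of Jiao, Yu and Chen coincides on quadratic functions with the Perry–Shanno method, which cannot converge to a nonstationary point. We determine the polynomial degree up to which the former method keeps this property. The steps are required to satisfy the Wolfe conditions and to keep the update positive definite, and no restart is made. For degree at most four, in any dimension, every cluster point is stationary provided that the steps tend to zero. For a polynomial of degree five in two variables, there are a starting point and strong Wolfe steps, of any prescribed positive tolerances, for which the iterates converge to a nonstationary point. Among polynomials with bounded level sets the least such degree is six. A second example, of degree six, also defeats the restart test of the method.

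**Keywords** memoryless non-quasi-Newton method; Wolfe line search; nonconvex polynomial; false convergence.

**MR(2000) Subject Classification** 65K10; 90C30

## 1. Introduction

This paper concerns the unconstrained problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f\in C^2$ need not be convex.

Memoryless quasi-Newton methods for (1.1) go back to Perry [2] and Shanno [3, 4]. Yuan [5], Yuan and Byrd [6], and Zhao and Duan [7] studied updates that do not satisfy the quasi-Newton equation. In 2009, Jiao, Yu and Chen [1] derived a memoryless update that uses function values. They proved its global convergence for uniformly convex functions, and that of a hybrid with the Perry–Shanno update for convex functions.

Without convexity, quasi-Newton methods may fail. Examples were given by Powell [8], Dai [9, 10], Mascarenhas [11] and Diao [12], and the one in [10] is a polynomial of high degree in four variables. In these examples the iterates do not converge. A more misleading failure is *false convergence*, in which the iterates converge to a point where the gradient is not zero. It can occur for Newton's method [14], and for the Perry–Shanno method on nonsmooth functions [13]. For smooth functions Shanno [4] ruled it out for his memoryless method.

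The update of [1] agrees with the Perry–Shanno update on polynomials of degree two. It is therefore natural to ask up to which degree it inherits Shanno's guarantee. We have not found this question in the literature. For the iteration analysed in [1], that is, without restarts, we show that the answer is four. Section 3 proves the positive result. Section 4 gives a counterexample of degree five, and one of degree six with bounded level sets. Section 5 gives a counterexample of degree six for the algorithm with its restart test.

Like the examples in [8–11], ours are built around a periodic pattern, but here the pattern shrinks to a point. They establish the existence of admissible steps that lead to failure. We do not claim that a particular line search program selects these steps.

## 2. Derivation of estimates for the search direction

Let $g=\nabla f$, $G=\nabla^2f$, $f_k=f(x_k)$, $g_k=g(x_k)$, $\delta_k=x_{k+1}-x_k$, $\gamma_k=g_{k+1}-g_k$, and

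$$R_k=f_{k+1}-f_k-g_k^{\mathrm T}\delta_k,\quad a_k=-g_k^{\mathrm T}\delta_k,\quad b_k=\delta_k^{\mathrm T}\gamma_k,\quad \nu_k=-g_{k+1}^{\mathrm T}\delta_k=a_k-b_k .$$

The update [1, (2.8)] can be written as

$$H_{k+1}=t_kV_k^{\mathrm T}V_k+\frac{\delta_k\delta_k^{\mathrm T}}{2R_k},\qquad V_k=I-\frac{\gamma_k\delta_k^{\mathrm T}}{b_k},\qquad t_k=\frac{b_k}{\|\gamma_k\|^2}. \tag{2.1}$$

It is positive definite if $b_k>0$ and $R_k>0$ [1, Theorem 2.1]. Replacing $2R_k$ by $b_k$ gives the Perry–Shanno update. As in [1], we call the following iteration Method A.

Step 1. Choose $x_1$ and $0<\beta<\sigma<1$. Set $d_1=-g_1$ and $k=1$.

Step 2. Stop if $g_k=0$. Otherwise set $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k>0$ satisfies

$$f_{k+1}\le f_k+\beta\lambda_kg_k^{\mathrm T}d_k,\qquad g_{k+1}^{\mathrm T}d_k\ge\sigma g_k^{\mathrm T}d_k,\qquad R_k>0. \tag{2.2}$$

Step 3. Set $d_{k+1}=-H_{k+1}g_{k+1}$, increase $k$ by one and return to Step 2.

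If $f$ is bounded below on the search ray, the least $\lambda_k>0$ giving equality in the first condition satisfies (2.2). A *run* is an infinite sequence generated by Method A. By (2.2), every run satisfies

$$b_k\ge(1-\sigma)a_k>0,\qquad 0<R_k<a_k. \tag{2.3}$$

Put

$$\eta_k=\frac{\nu_k}{b_k},\quad \rho_k=\frac{b_k}{2R_k},\quad p_k=g_{k+1}+\eta_k\gamma_k,\quad N_k=\|p_k\|^2+\rho_k\eta_k^2\|\gamma_k\|^2 .$$

Then $p_k=V_kg_{k+1}$ and $p_k^{\mathrm T}\delta_k=0$. From (2.1),

$$d_{k+1}=-t_kp_k+\Big(\frac{t_k\gamma_k^{\mathrm T}p_k}{b_k}+\rho_k\eta_k\Big)\delta_k, \tag{2.4}$$

and consequently

$$\gamma_k^{\mathrm T}d_{k+1}=t_k\rho_k\eta_k\|\gamma_k\|^2,\qquad -g_{k+1}^{\mathrm T}d_{k+1}=t_kN_k. \tag{2.5}$$

Let $m_k=b_k/\|\delta_k\|^2$ and $r_k=R_k/\|\delta_k\|^2$, and let $\psi_k\in[0,\pi/2]$ be the angle between the lines spanned by $\delta_k$ and $\delta_{k+1}$. The bound on $\psi_k$ below follows an idea of Gilbert and Nocedal [15] for conjugate gradient methods.

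**Lemma 2.1** *If a run satisfies $\|g_{k+1}\|\ge\mu>0$ and $\|\gamma_k\|\le L\|\delta_k\|$ at an index $k$, then*

$$r_k+\sin\psi_k\le c_1m_{k+1}\|\delta_{k+1}\|, \tag{2.6}$$

*where $c_1$ depends only on $\mu$, $L$ and $\sigma$.*

**Proof** We omit the index $k$. By (2.3), $\rho\ge(1-\sigma)/2$. Since

$$\mu\le\|p\|+|\eta|\|\gamma\|\le\sqrt{(1+1/\rho)N},$$

$N$ is bounded below by a positive constant. By (2.5) and (2.3),

$$\vartheta:=\frac{tN}{\|d_{k+1}\|}=\frac{a_{k+1}}{\|\delta_{k+1}\|}\le\frac{m_{k+1}\|\delta_{k+1}\|}{1-\sigma}.$$

Formula (2.4) gives $\sin\psi=t\|p\|/\|d_{k+1}\|\le\vartheta/\sqrt N$. It also gives, because $b\le\|\gamma\|\|\delta\|$,

$$\|d_{k+1}\|\le t\sqrt N(2+\sqrt\rho)\frac{\|\gamma\|\|\delta\|}{b}\le t\sqrt N(2+\sqrt\rho)\frac Lm .$$

Since $m=2\rho r$, we obtain $r\le(2+\sqrt\rho)L\vartheta/(2\rho\sqrt N)$. The lower bounds on $\rho$ and $N$ now yield (2.6). □

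**Remark 2.2** The same proof applies to the Perry–Shanno update, with $r_k$ replaced by $m_k/2$. If its iterates converged to a nonstationary point, (2.6) would give $m_{k+1}\ge2m_k>0$ for large $k$, although $m_k$ is bounded. This is Shanno's conclusion. It extends to Method A if $\nu_k=0$ for all $k$, since (2.4) then does not involve $R_k$. It also extends to the hybrid method of [1], which uses (2.1) only when $r_kb_k$ exceeds a fixed multiple of a power of $\|g_k\|$. Along a falsely convergent sequence this test eventually fails.

## 3. Convergence for polynomials of degree at most four

We use the following assumptions.

**H1** (i) $f$ is a polynomial on $R^n$ of degree at most four.

(ii) The run satisfies $\|\delta_k\|\to0$.

**Theorem 3.1** *Under Assumption H1, every cluster point of the run is stationary. This remains true if any of the directions $d_k$ are replaced by $-g_k$.*

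**Proof** Suppose that $\bar x$ is a cluster point with $g(\bar x)\ne0$. Choose $\varrho\in(0,1]$ and $\mu,L>0$ such that $\|g\|\ge\mu$ and $\|G\|\le L$ on the closed ball $U$ of radius $4\varrho$ about $\bar x$. Let $s_k=\sup_{j\ge k}\|\delta_j\|$. After discarding initial terms and renumbering from 0, we may assume that $\|x_0-\bar x\|\le\varrho$ and that $s=s_0$ is as small as we wish. The constants below do not depend on how many terms are discarded.

Choose $e_k=\pm\delta_k/\|\delta_k\|$ with $e_k^{\mathrm T}e_{k+1}\ge0$. Define $\tau_k$ by $\tau_0=0$ and $\delta_k=(\tau_{k+1}-\tau_k)e_k$, and put

$$X_k(\tau)=x_k+(\tau-\tau_k)e_k,\qquad q_k(\tau)=e_k^{\mathrm T}G(X_k(\tau))e_k .$$

Then $m_k$ and $r_k$ are the integrals of $q_k(\tau_k+\alpha(\tau_{k+1}-\tau_k))$ over $0\le\alpha\le1$ with weights $1$ and $1-\alpha$. Since $q_k$ has degree at most two,

$$6(m_k-2r_k)=q_k(\tau_{k+1})-q_k(\tau_k). \tag{3.1}$$

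Let $J=[-\varrho,\varrho]$, and let $\|\cdot\|_J$ be the maximum norm on $J$. Call $l$ *good* if $\tau_0,\dots,\tau_{l+1}\in J$ and $X_k(J)\subset U$ for all $k\le l$. The index 0 is good. We first show that all indices are good.

Let $l$ be good and $k<l$. The direction $d_{k+1}$ cannot have been replaced by $-g_{k+1}$, since (2.3) would then give $\|\delta_{k+1}\|\ge(1-\sigma)\mu/L>s$. So Lemma 2.1 applies. We have

$$X_{k+1}(\tau)-X_k(\tau)=(\tau-\tau_{k+1})(e_{k+1}-e_k),\qquad\|e_{k+1}-e_k\|\le\sqrt2\sin\psi_k,$$

and $G$ is Lipschitz on $U$. Hence

$$r_k+\|X_{k+1}-X_k\|_J+\|q_{k+1}-q_k\|_J\le c_2s_km_{k+1}. \tag{3.2}$$

Summing (3.1) and using (3.2), we get

$$\Big|6\sum_{j=k}^{l-1}m_j-q_l(\tau_l)+q_k(\tau_k)\Big|\le12c_2s_k\sum_{j=k+1}^{l}m_j. \tag{3.3}$$

Put $S=\sum_{j=0}^lm_j$ and $Q=\|q_0\|_J$, so that $0<m_0\le Q\le L$. By (3.2), $m_l\le\|q_l\|_J\le Q+c_2sS$. Thus (3.3) gives $6S\le8Q+19c_2sS$. For small $s$ it follows that

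$$S\le2Q,\qquad\|q_k-q_0\|_J\le2c_2sQ,\qquad\|X_k-X_0\|_J\le2c_2sL\quad(k\le l). \tag{3.4}$$

The number $m_k$ is the mean of $q_k$ between $\tau_k$ and $\tau_{k+1}$, and $\|q_0'\|_J\le4Q/\varrho$ by Markov's inequality. Therefore $|q_0-m_k|\le c_3sQ$ between these two points. These intervals cover the convex hull $I$ of $\tau_0,\dots,\tau_{l+1}$, so

$$\int_I|q_0|\le sS+2\varrho c_3sQ\le c_4sQ .$$

If $I$ contained $[0,\varrho/2]$ or $[-\varrho/2,0]$, the equivalence of norms on quadratic polynomials would give $Q\le c_5sQ$, which is false for small $s$. Hence $|\tau_{l+1}|\le\varrho/2$, and $\tau_{l+2}\in J$. Moreover $\|x_{l+1}-x_0\|\le\varrho/2+2c_2sL\le\varrho$ by (3.4), so $X_{l+1}(J)\subset U$. Thus $l+1$ is good.

It follows that $S_k=\sum_{j\ge k}m_j$ is finite and positive, and $S_k\to0$. By (3.2), $q_k$ converges to a polynomial $q$ of degree at most two, with $\|q_k-q\|_J=o(S_k)$. Since $m_l\to0$ and $\tau_{l+1}-\tau_l\to0$, we have $q_l(\tau_l)\to0$. Letting $l\to\infty$ in (3.3), we obtain

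$$q(\tau_k)=-(6+o(1))S_k. \tag{3.5}$$

In particular $q\not\equiv0$. All cluster points of $\{\tau_k\}$ are zeros of $q$, and $\tau_{k+1}-\tau_k\to0$, so $\tau_k$ converges to a zero $\tau^*$.

For large $k$, $q$ is negative at $\tau_k$ and $\tau_{k+1}$, and has no zero between them except possibly $\tau^*$. Hence $q\le0$ on this interval. By Simpson's rule its mean there is at most $q(\tau_k)/6$. Therefore $m_k\le-(1+o(1))S_k<0$, contrary to (2.3). □

## 4. False convergence for a polynomial of degree five

If $R_k$ and $\nu_k$ are both very small, then $d_{k+1}$ is extremely sensitive to their ratio. In the plane this allows us to prescribe the next direction. It is then enough to construct a sequence with $R_k=\nu_k=0$ that persists under small perturbations of these equations. The next lemma makes this precise.

A *box* is a countable product of compact intervals, with the product topology. We use the Schauder–Tychonoff theorem in the form that every continuous map of a box into itself has a fixed point. We shall obtain runs satisfying

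$$|g_{k+1}^{\mathrm T}d_k|\le\sigma_k|g_k^{\mathrm T}d_k|\quad(k\ge1), \tag{4.1}$$

where $\sigma_k\in(0,\sigma]$ is an arbitrary prescribed sequence.

**Lemma 4.1** *Let $f\in C^1(R^2)$, and let $x_k(Y)$, $k\ge1$, be continuous maps from a box $\mathcal Y$ into a fixed bounded set. Suppose that there are positive numbers $\omega_k,\underline b_k,\mu$ with the following property. Whenever $E_k,E_k'$ are continuous functions on $\mathcal Y$ with $|E_k|,|E_k'|\le\omega_k$, there is $Y\in\mathcal Y$ at which*

$$\det(\delta_1,g_1)=0,\qquad\nu_k=E_k,\qquad R_k=E_k'\quad(k\ge1), \tag{4.2}$$

*and at which $b_k\ge\underline b_k$ and $\|g_k\|\ge\mu$ for all $k$. Then, for any $0<\beta<\sigma<1$ and $\sigma_k\in(0,\sigma]$, one of the sequences $\{x_k(Y)\}$ is a run satisfying (4.1), $\|g_k\|\ge\mu$ and $\|p_k\|\ge\mu/2$.*

**Proof** Put $\chi_k=\gamma_k^{\mathrm T}\delta_{k+1}$. For constants $\zeta_k>0$ define

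$$E_k=\zeta_k\chi_k\|b_kg_{k+1}+\nu_k\gamma_k\|^2,\qquad E_k'=\tfrac12\zeta_kb_k\|\gamma_k\|^2(a_{k+1}b_k-\nu_k\chi_k).$$

These functions are continuous on $\mathcal Y$. There is $M$ such that $|E_k|,|E_k'|\le M\zeta_k$ and $|\chi_k|,\|\gamma_k\|\le M$. Choose $\zeta_k$ so that

$$M\zeta_k<\min\Big\{\omega_k,\ \frac{\sigma_k\underline b_k}2,\ \frac{(1-\beta)\underline b_k}2,\ \frac{\mu\underline b_k}{2M},\ \frac{\underline b_k\underline b_{k+1}}{2M}\Big\},$$

and take the corresponding $Y$. Then $a_k=b_k+\nu_k\ge\underline b_k/2$, $|\nu_k|\le\sigma_ka_k$, $R_k\le(1-\beta)a_k$ and $\|p_k\|\ge\mu/2$. Also $a_{k+1}b_k>|\nu_k\chi_k|$, so $R_k>0$. Thus the steps satisfy (2.2) and (4.1), once we know that they have the right directions.

Since $\det(\delta_1,g_1)=0$ and $a_1>0$, the step $\delta_1$ is a positive multiple of $-g_1$. Eliminating $\zeta_k$ from $\nu_k=E_k$ and $R_k=E_k'$ gives

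$$\chi_k\|p_k\|^2=\rho_k\eta_k\|\gamma_k\|^2(a_{k+1}-\eta_k\chi_k),$$

that is, $N_k\chi_k=\rho_k\eta_k\|\gamma_k\|^2a_{k+1}$. Let $\lambda_{k+1}=a_{k+1}/(t_kN_k)>0$. By (2.5), the vectors $\delta_{k+1}$ and $\lambda_{k+1}d_{k+1}$ have the same inner products with $g_{k+1}$ and with $\gamma_k$. The latter two vectors are linearly independent. Otherwise $p_k$ would be a multiple of $\gamma_k$ orthogonal to $\delta_k$, and hence zero. Therefore $\delta_{k+1}=\lambda_{k+1}d_{k+1}$. □

The example is a perturbation of $v+u^3(u-v)^2$. For fixed $v\neq0$, the tangent to the graph at the inflection point $u=0$ touches the graph again at $u=v$. The run repeats three steps: a short one across the inflection point, a long one to the second point of contact, and a long one back.

**Theorem 4.2** *For $x\in R^2$ put $u=x^{(1)}+5x^{(2)}$ and $v=x^{(2)}$. Let $\iota\in\{0,1\}$ and*

$$\begin{aligned}f(x)={}&v(1-\varepsilon u+\varepsilon^2u^2-\varepsilon^3u^3+\varepsilon^4u^4)+\frac\varepsilon5v^2(1-2\varepsilon u+3\varepsilon^2u^2-4\varepsilon^3u^3)\\&+u^3(u-v)^2+\iota\varepsilon^7\big(v^6+u^4(u-v)^2\big).\end{aligned}$$

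*There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, any $0<\beta<\sigma<1$ and any $\sigma_k\in(0,\sigma]$, Method A has a run that satisfies (4.1) and converges to $0$. Here $g(0)=(0,1)^{\mathrm T}$.*

**Proof** We verify the hypothesis of Lemma 4.1. All constants in the $O$-terms are absolute.

(i) *Coordinates.* Put $w=v/(1+\varepsilon u)$. The first two terms of $f$ equal

$$w(1+\varepsilon^5u^5)+\tfrac\varepsilon5w^2(1-5\varepsilon^4u^4-4\varepsilon^5u^5).$$

Using $u-w=u-v+\varepsilon uw$ and completing a square, we find

$$f=F(w)+\varphi(u,w),\qquad F=w+\tfrac\varepsilon5w^2+\iota\varepsilon^7w^6,\qquad\varphi=u^3D^2+\kappa u^5w^2+\iota\Xi,$$

where

$$\kappa=\frac{\varepsilon^6}5-\frac{\varepsilon^{10}}4,\qquad D=u-v+\frac{\varepsilon^5}2uw=\Big(1-\varepsilon w+\frac{\varepsilon^5}2w\Big)u-w,$$

$$\Xi=\varepsilon^7\big[w^6((1+\varepsilon u)^6-1)+u^4(u-v)^2\big].$$

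Below, $\varphi_u$ and $\varphi_w$ are the partial derivatives in the coordinates $(u,w)$. Let $P,P',P''$ have coordinates $(u,w),(u',w'),(u'',w'')$, and put $\Delta u=u''-u'$, $\Delta w=w''-w'$. The chain rule gives

$$g(P)^{\mathrm T}(P''-P')=\varphi_u(P)\Delta u+(F'+\varphi_w)(P)\,\frac{(1+\varepsilon u'')\Delta w+\varepsilon(w'-w)\Delta u}{1+\varepsilon u}. \tag{4.3}$$

(ii) *The points.* The sequence will be $x_1,C_0,A_1,B_1,C_1,A_2,B_2,C_2,\dots$. Cycle $j$ has a level $\ell=\ell_j$ and two scales

$$\theta=\frac{\kappa\ell^6}{12}\asymp\varepsilon^6\ell^6,\qquad\xi=\frac{\sqrt\theta}{\ell}\asymp\varepsilon^3\ell^2 .$$

For $j\ge1$ it also has six unknowns $y_1,\dots,y_6$, whose index $j$ we suppress. They define

$$\begin{aligned}
A_j:&\quad u=y_1\xi,&&w=\ell,\\
B_j:&\quad u=y_2\xi,&&w=\ell-y_3\theta\xi,\\
C_j:&\quad D=(y_4-60)\theta/(2\ell^3),&&w=\ell-y_5\theta\ell,
\end{aligned}$$

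and $\ell_{j+1}=\ell-y_6\theta\ell$. Cycle 0 has unknowns $z,\ell_0,y_4,y_5,y_6$. The point $x_1$ has $(u,w)=(z\ell_0,\ell_0)$, and $C_0$ and $\ell_1$ are defined as above. Let $\mathcal Y$ be the box in which every unknown is within $1/10$ of its value in

$$\begin{aligned}(y_1,\dots,y_6)&=(-1,2,36,12,12,9)&&(j\ge1),\\(z,\ell_0,y_4,y_5,y_6)&=(3/4,4/3,12,3,0)&&(j=0).\end{aligned} \tag{4.4}$$

For small $\varepsilon$, every $Y\in\mathcal Y$ gives $2^{-j}\le\ell_j\le3/2$ and $\ell_j\to0$. Hence the points are uniformly bounded, depend continuously on $Y$, and converge to $0$.

(iii) *Estimates.* Each of $A_j,B_j,A_{j+1}$ has $u=(y+O(\varepsilon))\xi$, where $y$ is respectively $y_1$, $y_2$, or the unknown $y_1$ of the next cycle, denoted by $y_1'$. At these points $D=-\ell(1+O(\varepsilon))$, and

$$\varphi=\theta\xi(y^3+O(\varepsilon)),\qquad\varphi_u=\theta(3y^2+O(\varepsilon)). \tag{4.5}$$

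At $C_j$ we have $u=\ell(1+O(\varepsilon))$, $D=O(\varepsilon^6\ell^3)$ and $u-v=O(\varepsilon^5\ell^2)$. The leading terms of $\varphi_u$ are $2u^3D$ and $5\kappa u^4w^2$. Thus

$$\varphi=\theta\ell(12+O(\varepsilon)),\qquad\varphi_u=\theta(y_4+O(\varepsilon)). \tag{4.6}$$

In (4.5) and (4.6), $\Xi$ contributes only to the error terms. At all these points $\varphi_w=O(\varepsilon^2\ell)$. Throughout the range $w=\ell+O(\theta\ell)$,

$$F'(w)=\Lambda+O(\varepsilon^2\ell),\qquad\Lambda=1+\tfrac25\varepsilon\ell. \tag{4.7}$$

When $P$ is an endpoint of the step, (4.3) therefore reduces to $\varphi_u(P)\Delta u+(1+O(\varepsilon))\Delta w$. This gives Table 4.1.

| Step | Scale | $g_{k+1}^{\mathrm T}\delta_k$ | $R_k$ |
|---|---|---|---|
| $A_j\to B_j$ | $\theta\xi$ | $3y_2^2(y_2-y_1)-y_3$ | $(y_2-y_1)^2(y_2+2y_1)$ |
| $B_j\to C_j$ | $\theta\ell$ | $y_4-y_5$ | $12-3y_2^2$ |
| $C_j\to A_{j+1}$ | $\theta\ell$ | $y_5-y_6-3y_1'^2$ | $y_4-12$ |
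| $x_1\to C_0$ | $\theta\ell$ | $y_4(1-z)-y_5$ | see (4.8) |

Table 4.1 Values divided by the scale, up to $O(\varepsilon)$

For the first step we use $f=v+u^3(u-v)^2+O(\varepsilon)$, which holds in the $C^1$ norm on bounded sets. It gives

$$\begin{aligned}R_1&=\ell_0^5z^2(1-z)^2(4z-3)+O(\varepsilon),\\ \det(\delta_1,g_1)&=\ell_0(1-z)\big[1-\ell_0^4z^2(1-z)(23z-15)\big]+O(\varepsilon).\end{aligned} \tag{4.8}$$

(iv) *Solution of (4.2).* Since $\ell_j\ge2^{-j}$, we can fix $\omega_k>0$ such that $\omega_k\le\varepsilon\theta\xi$ on $\mathcal Y$ for every step starting in cycle $j$. Then (4.2) says that each entry of Table 4.1, and each leading term in (4.8), equals a continuous function of $Y$ of size $O(\varepsilon)$.

Regard these right-hand sides as given numbers. If they vanish, (4.4) is a solution. The system is triangular:

- For $j\ge1$, the $R_k$ column determines $y_4,y_2,y_1$ in turn. The other column then determines $y_3,y_5,y_6$.
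- For $j=0$, (4.8) determines $z$ and $\ell_0$. The table then determines $y_4,y_5,y_6$.

At (4.4), each equation has a nonzero derivative with respect to the unknown that it determines. The equations are the same for all $j\ge1$, and $y_1'$ enters only the equation for $y_6$. By the implicit function theorem there is a solution within $O(\varepsilon)$ of (4.4), each coordinate of which depends continuously on finitely many right-hand sides.

Let $T(Y)$ be this solution when the right-hand sides are evaluated at $Y$. For small $\varepsilon$, $T$ maps $\mathcal Y$ continuously into itself. A fixed point of $T$ solves (4.2).

(v) *Lower bounds at the fixed point.* The steps $x_1\to C_0$, $A_j\to B_j$ and $C_j\to A_{j+1}$ have, respectively,

$$b_k=\tfrac19+O(\varepsilon),\qquad b_k=\theta\xi(27+O(\varepsilon)),\qquad b_k=\theta\ell(9+O(\varepsilon)).$$

For the step $B_j\to C_j$ the leading term of $b_k$ cancels. We use instead the exact identity

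$$b_k=R_k+R_{k+1}+g(C_j)^{\mathrm T}(A_{j+1}-B_j)-\big(f(A_{j+1})-f(B_j)\big). \tag{4.9}$$

From $B_j$ to $A_{j+1}$ we have $\Delta u=O(\xi)$ and $\Delta w=-\theta\ell(9+O(\varepsilon))$. Note that $\theta\xi=O(\varepsilon^3\theta\ell^2)$. By (4.3) and (4.5)–(4.7),

$$g(C_j)^{\mathrm T}(A_{j+1}-B_j)=(\Lambda-\varepsilon\ell)\Delta w+O(\varepsilon^2\theta\ell^2),$$

$$f(A_{j+1})-f(B_j)=\Lambda\Delta w+O(\varepsilon^2\theta\ell^2).$$

Since $|R_k|,|R_{k+1}|\le\varepsilon\theta\xi$, (4.9) gives $b_k=\varepsilon\theta\ell^2(9+O(\varepsilon))$.

Thus every $b_k$ has a positive lower bound depending only on $k$ and $\varepsilon$. Finally, $g_k^{\mathrm T}(-5,1)^{\mathrm T}$ is the derivative of $f$ with respect to $v$ at fixed $u$, and it is at least $1/2$ at every point of the sequence. Hence $\|g_k\|\ge1/11$, and Lemma 4.1 applies. □

**Corollary 4.3** *Let $n\ge2$ and $0<\beta<\sigma<1$. The least degree of a polynomial on $R^n$ for which some run of Method A converges to a nonstationary point is five. If the level set $\{x: f(x)\le f(x_1)\}$ is required to be bounded, the least degree is six.*

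**Proof** Theorem 3.1 excludes degrees up to four. A polynomial of degree five tends to $-\infty$ along a ray, so its level sets are unbounded. The polynomial in Theorem 4.2 has degree five for $\iota=0$. For $\iota=1$ it has degree six and a positive definite leading form, so its level sets are bounded. For $n>2$, add $\sum_{i\ge3}(x^{(i)})^2$ and start with these coordinates equal to zero. □

The numbers $\sigma_k$ may tend to zero as fast as we please. By Remark 2.2 they cannot all be taken equal to zero.

## 5. The method with restarts

The convergence theorems of [1] concern the iteration treated above. The algorithm listed there also has a tolerance $\mathrm{tol}>0$. It stops if $\|g_k\|\le\mathrm{tol}$, and it restarts with $d_{k+1}=-g_{k+1}$ if $-g_k^{\mathrm T}d_k\le\mathrm{tol}$. Theorem 4.2 does not cover this version. We now show that the restart does not prevent false convergence.

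**Theorem 5.1** *For $x=(u,v)^{\mathrm T}\in R^2$ let*

$$f(x)=v-7u^6+60\varepsilon vu^4-117\varepsilon^2v^2u^2 .$$

*There is $c>0$ such that, for all sufficiently small $\varepsilon>0$, any $0<\beta<\sigma<1$ and any $\sigma_k\in(0,\sigma]$, Method A has a run that converges to the nonstationary point $0$ and satisfies (4.1), $\|g_k\|\ge c$ and $-g_k^{\mathrm T}d_k\ge c$. Consequently, for every $\mathrm{tol}>0$, some positive multiple of $f$ has a falsely convergent run in which the algorithm of [1] neither stops nor restarts.*

**Proof** Let $h(z)=-7z^6+60z^4-117z^2$. Then

$$h(1)=-64,\quad h'(1)=-36,\quad h''(1)=276,$$

$$h(2)=44,\quad h'(2)=108,\quad h''(2)=-714.$$

Let $z_k^*$ be the periodic sequence $-2,-1,2,1,\dots$, and let $y_k^*$ be the periodic sequence $36,324,\dots$. Put $\Gamma(z,z')=h(z')-h(z)-h'(z)(z'-z)$. Then

$$\Gamma(z_k^*,z_{k+1}^*)=0,\qquad h'(z_{k+1}^*)(z_{k+1}^*-z_k^*)=y_k^* .$$

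At $(z_k^*,z_{k+1}^*)$, the pair $(|\Gamma_z|,|\Gamma_{z'}|)$ equals $(714,144)$ or $(828,72)$. By the implicit function theorem, for small $\varrho>0$, $|z'-z_{k+1}^*|\le\varrho$ and small $E$, the equation $\Gamma(z,z')=E$ has a continuous solution $z$ with

$$|z-z_k^*|\le\varrho/4+O(|E|). \tag{5.1}$$

Let $\mathcal Y$ be the box given by $0.4\le\ell_1\le0.5$, $|z_k-z_k^*|\le\varrho$ and $|y_k-y_k^*|\le1$. Define

$$x_k=(z_k\ell_k,\ \ell_k^2/\varepsilon)^{\mathrm T},\qquad\ell_{k+1}=(\ell_k^2-\varepsilon y_k\ell_k^6)^{1/2}.$$

For small $\varepsilon$ we have $2^{-k-1}\le\ell_k\le1/2$ and $\ell_k\to0$, so $x_k\to0$. Moreover $f_k=\ell_k^2/\varepsilon+\ell_k^6h(z_k)$, and

$$g_k=\big(\ell_k^5h'(z_k),\ 1+O(\varepsilon\ell_k^4)\big)^{\mathrm T},\qquad\delta_k=\big(\ell_k(z_{k+1}-z_k+O(\varepsilon)),\ -y_k\ell_k^6\big)^{\mathrm T}.$$

Choose $\omega_k=\varepsilon2^{-6k-6}$. Then (4.2) takes the form

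$$\Gamma(z_k,z_{k+1})=O(\varepsilon),\qquad y_k=h'(z_{k+1})(z_{k+1}-z_k)+O(\varepsilon),$$

$$\ell_1^{10}=\frac{z_2-z_1}{-y_1h'(z_1)}+O(\varepsilon),$$

with error terms continuous on $\mathcal Y$. Solve these equations for $z_k$, $y_k$ and $\ell_1$ respectively, evaluating everything else at $Y$. We have (5.1) and $0.4^{10}<1/3888<0.5^{10}$, where $3888=36\cdot108$. So, if first $\varrho$ and then $\varepsilon$ are taken small, this defines a continuous map of $\mathcal Y$ into itself. A fixed point solves (4.2).

Throughout $\mathcal Y$ we have $\|g_k\|\ge1/2$ and

$$b_k=\ell_k^6\big[(h'(z_{k+1})-h'(z_k))(z_{k+1}-z_k)+O(\varepsilon)\big]\ge100\ell_k^6,$$

because the product in brackets is close to 144 or 216. Lemma 4.1 gives the run. Since $\|\gamma_k\|=O(\ell_k^4)$, the numbers $t_k$ are bounded below by a positive absolute constant. By (2.5), $-g_{k+1}^{\mathrm T}d_{k+1}\ge t_k\|p_k\|^2\ge t_k/16$. Also $-g_1^{\mathrm T}d_1\ge1/4$.

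Finally, the same points form a run for $Kf$ whenever $K\ge1$. The quantities $\|g_k\|$ and $-g_k^{\mathrm T}d_k$ are then multiplied by at least $K$, so they exceed $\mathrm{tol}$ for large $K$. □

Theorem 3.1 allows restarts. Hence, for the algorithm with a positive tolerance, the least degree of false convergence is five or six. We have not determined which. Without restarts it is exactly five, by Corollary 4.3.

## References

[1] JIAO Baocong, YU Jingjing, CHEN Lanping. *Derivation and global convergence for memoryless non-quasi-Newton method* [J]. J. Math. Res. Exposition, 2009, **29**(3): 423–433.

[2] PERRY A. *A class of conjugate gradient algorithms with a two step variable metric memory* [R]. Discussion Paper 269, Northwestern University, 1977.

[3] SHANNO D F. *Conjugate gradient methods with inexact searches* [J]. Math. Oper. Res., 1978, **3**(3): 244–256.

[4] SHANNO D F. *On the convergence of a new conjugate gradient algorithm* [J]. SIAM J. Numer. Anal., 1978, **15**(6): 1247–1257.

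[5] YUAN Yaxiang. *A modified BFGS algorithm for unconstrained optimization* [J]. IMA J. Numer. Anal., 1991, **11**(3): 325–332.

[6] YUAN Yaxiang, BYRD R H. *Non-quasi-Newton updates for unconstrained optimization* [J]. J. Comput. Math., 1995, **13**(2): 95–107.

[7] ZHAO Yunbin, DUAN Yurong. *Derivation and property of pseudo-Newton-N class* [J]. Commun. Appl. Math. Comput., 1996, **10**(1): 82–90.

[8] POWELL M J D. *Nonconvex minimization calculations and the conjugate gradient method* [C]. Lecture Notes in Math. 1066, Springer, 1984: 122–141.

[9] DAI Yuhong. *Convergence properties of the BFGS algorithm* [J]. SIAM J. Optim., 2002, **13**(3): 693–701.

[10] DAI Yuhong. *A perfect example for the BFGS method* [J]. Math. Program., 2013, **138**: 501–530.

[11] MASCARENHAS W F. *The divergence of the BFGS and Gauss Newton methods* [J]. Math. Program., 2014, **147**: 253–276.

[12] DIAO Rui. *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*. arXiv:2609.09686, 2026.

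[13] ASL A, OVERTON M L. *Analysis of limited-memory BFGS on a class of nonsmooth convex functions* [J]. IMA J. Numer. Anal., 2021, **41**(1): 1–27.

[14] MASCARENHAS W F. *Newton's iterates can converge to non-stationary points* [J]. Math. Program., 2008, **112**: 327–334.

[15] GILBERT J C, NOCEDAL J. *Global convergence properties of conjugate gradient methods for optimization* [J]. SIAM J. Optim., 1992, **2**(1): 21–42.
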